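# Single-Commodity Prize-Collecting Pickup and Delivery: The Full Optimal Prize at a Constant Factor in Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A truck of capacity $Q$ moves one commodity in a symmetric metric. Each vertex offers or accepts one unit, serving it is optional, and its prize may be positive or negative. This model captures the repositioning of shared bikes when station costs are convex and given as tables. We give a deterministic polynomial-time algorithm that, for any $L$, finds a closed route of length $O(L)$ whose prize is at least that of every closed route of length at most $L$. No prize is lost and the capacity is never exceeded. This yields constant-factor approximations for the quota and penalty objectives. We also obtain a constant-factor approximation for the prize under a hard length budget, for one truck or for a fleet of different trucks that do not transfer units. The main tool is a rounding procedure that moves a fractional solution onto a cheap tree without losing prize, while keeping supply and demand nearly balanced along a tour. The constants are large and have not been optimized.

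*Key words:* approximation algorithms, traveling salesman problem, pickup and delivery, bike sharing

## 1. Introduction

In the budgeted prize-collecting traveling salesman problem, a tour of bounded length earns the prize of every vertex it visits. Paul, Freund, Ferber, Shmoys, and Williamson [16] studied this problem in order to route repair crews in a bikeshare system. Routing the trucks that move the bikes is harder, because a visit is useful only if the truck has a bike to leave or room to take one.

In the **prize-collecting pickup and delivery problem**, we are given a set $A$ of pickups, a disjoint set $B$ of deliveries, two further points $s$ and $t$, and an integer capacity $Q\ge1$. Distances $c$ are symmetric and satisfy the triangle inequality. Distinct points may be at distance zero. Each $v\in A\cup B$ has a rational prize $p_v$ of either sign. Let $\sigma_v=1$ on $A$ and $\sigma_v=-1$ on $B$. A **route** is a sequence $s,v_1,\dots,v_k,t$ in which the $v_i\in A\cup B$ are distinct, every load $\sigma_{v_1}+\dots+\sigma_{v_i}$ lies in $[0,Q]$, and the last load is zero. Its prize is $\sum_i p_{v_i}$. If $s=t$, the route is **closed** and we call this point the root $r$. We may assume $Q\le |A|$.

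Static bike repositioning [19] has this form. Suppose a station holds $b$ bikes and has a convex cost $\kappa(j)$, given as a table, for ending with $j$ bikes. Create one pickup per bike, the $j$th with prize $\kappa(b-j+1)-\kappa(b-j)$. Create one delivery per empty dock, the $j$th with prize $\kappa(b+j-1)-\kappa(b+j)$. By convexity, the prize of a route is at most the cost it saves. Conversely, any truck schedule that only loads or only unloads at each station is a route whose prize equals its saving. A handling time $h$ per bike is modeled by placing each vertex at distance $h/2$ from its station.

Our main result is that the full prize of the best closed route of length at most $L$ can be collected by an efficiently computable route of length $2000L$. From this we derive constant-factor guarantees for the quota, penalty, and budget objectives in the classification of Johnson, Minkoff, and Phillips [15]. To our knowledge, none of these guarantees has been published for this problem.

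Two features make the problem difficult. First, the length of a route depends both on a tree spanning the served vertices and on the cost of matching their pickups to their deliveries. One set of vertices must be cheap in both senses. Second, prizes cancel. If deliveries pay $M+1$ and pickups pay $-M$, then a small relative loss on the delivery side can erase the entire profit.

**Literature Review.** Without loads, Garg [14] gave a 2-approximation for the quota problem, and Chekuri, Korula, and Pál [12] gave a $(2+\epsilon)$-approximation for orienteering. Paul et al. [16] obtained a factor of 2 for unrooted budgeted tours and trees. Their rooted guarantee was withdrawn in [17], and we do not use it. Bock and Sanità [9] treat orienteering with a knapsack constraint, in which the load only grows.

When every vertex must be served, our problem is the $k$-delivery traveling salesman problem. Constant factors are due to Chalasani and Motwani [10], Anily and Bramel [2], and Charikar, Khuller, and Raghavachari [11], and to Benchimol et al. [7] for bike stations with prescribed targets. Versions with optional service have been attacked by exact and heuristic methods. They include convex station costs [19], target intervals [13], and selective pickups [21]. Zhao and Xiao [22] recently gave a constant factor for capacitated-cable facility location with hard capacities. There all demand is mandatory, and opening costs are approximated together with cable costs. Here both sides are optional and the prize is not approximated.

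We use several known ideas. The tree decomposition is due to Bang-Jensen, Frank, and Jackson [3] and Post and Swamy [18]. Our subroutine moves a few variables at a time, as in Bárány and Grinberg [6] and in pipage rounding [1]. Section 7 follows the partition-and-match method of [2, 10, 11]. Section 8 adapts the excess technique of Blum et al. [8] and Bansal et al. [4]. The new ingredients are the freezing rule of Section 3, which allows the rounded sets to overlap, and the bundling and rescaling of Sections 5 and 6.

Section 2 gives a linear programming relaxation and Section 3 the rounding subroutine. Section 4 outlines the algorithm and states the results. Sections 5–7 prove the main theorem, Section 8 handles hard budgets, and Section 9 contains extensions.

## 2. LP Formulation

Until Section 8, routes are closed and $V=A\cup B\cup\{r\}$. Fix $L$ and delete every vertex farther than $L/2$ from $r$. All remaining distances are then at most $L$. We denote the following program by $\mathrm{LP}(L)$.

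$$
\begin{aligned}
\text{maximize}\quad & p\cdot y\\
\text{subject to}\quad & \sum_{j\in B}m_{ij}=y_i\quad \forall i\in A,\qquad \sum_{i\in A}m_{ij}=y_j\quad\forall j\in B,\\
& x(\delta(S))\ge 2y_v\quad \forall v\in S\subseteq V\setminus\{r\},\\
& \sum_e c_ex_e\le L,\qquad \sum_{i,j}c_{ij}m_{ij}\le QL,\\
& x,m\ge0,\qquad 0\le y\le1.
\end{aligned}
$$

It can be solved in polynomial time by minimum-cut separation.

Given a route, match its $j$th pickup with its $j$th delivery. We call these the **pairs** of the route. Each pickup precedes its partner, and at most $Q$ pairs are in transit along any edge. Hence a route of length at most $L$ gives a feasible solution with the same prize. Deleting any set of pairs from a route leaves a route that is no longer.

If $L=0$, a maximum-prize matching of $A$ to $B$ solves the program and can be served pair by pair at no cost. We therefore assume $L>0$.

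**Lemma 1** ([3, 18]). *Consider a graph with root $r$ and nonnegative edge costs $c$. Let $x\ge0$ and $0\le y\le1$ be rational, with $x(\delta(S))\ge2y_v$ whenever $v\in S$ and $r\notin S$. In polynomial time one can find trees $T_k$ containing $r$ and weights $q_k>0$ of sum one such that $\sum_kq_kc(T_k)\le c\cdot x$ and $\sum_{k:v\in T_k}q_k\ge y_v$ for all $v$.*

This is the arborescence packing theorem of [3], in the polynomial-time form of [18], applied with weight $x_e/2$ on both orientations of each edge.

Fix an optimal solution $(x,m,y)$ and apply Lemma 1. By splitting at most one weight per vertex, we can choose sets $U_k\subseteq V(T_k)\setminus\{r\}$ that cover each $v$ with weight exactly $y_v$. Doubling and shortcutting gives tours $C_k$ on $U_k\cup\{r\}$ with

$$
y=\sum_kq_k\mathbf 1_{U_k},\qquad \sum_kq_k=1,\qquad \sum_kq_kc(C_k)\le2L. \tag{1}
$$

**Definition 1.** For $z\in\mathbb R^{A\cup B}$, the **transport cost** $\|z\|$ is the minimum cost of an uncapacitated flow with net outflow $\sigma_vz_v$ at every $v\ne r$. We call $z$ **balanced** if $\sigma\cdot z=0$. A set is balanced if its indicator vector is.

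The root absorbs any imbalance, and $\|\cdot\|$ is a seminorm. If $z\ge0$ is balanced, then $\|z\|$ is the minimum cost of a fractional matching of $A$ to $B$ with degrees $z$.

## 3. Sweep Subroutine

**Definition 2.** A **cluster** consists of a nonempty set $K\subseteq A\cup B$, a weight $w>0$, and a connected graph $F$ containing $K$. Its length is $\ell=c(F)$.

The subroutine receives a tree $T_0$ containing $r$ and an ordered list of clusters $(K_i,w_i,F_i)$. Every $F_i$ meets $T_0$, and $z^0:=\sum_iw_i\mathbf 1_{K_i}\le1$. The subroutine maintains an array $\xi$, with an entry $\xi_{iv}$ in row $i$ for each $v\in K_i$. The initial array is $\xi^0_{iv}=w_i$, and we write $z_v=\sum_i\xi_{iv}$. The input also includes three linear functions $f_0,f_1,f_2$ of the array.

Each cluster has a current weight $\omega_i$, and there is a growing set $\Phi$ of **frozen** vertices. Whenever $\omega_i$ changes, we set $\xi_{iv}=\omega_i$ for all $v\in K_i\setminus\Phi$. Entries at frozen vertices never change. Thus a vertex that has been paid for keeps its shares in all clusters, even in clusters that are later discarded. A cluster is **live** if $\omega_i>0$ and $K_i\not\subseteq\Phi$. To **buy** a cluster is to add $K_i$ to $\Phi$.

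**Algorithm 1** (Sweep)

1. Set $\omega\leftarrow w$ and $\Phi\leftarrow\{v:z^0_v\ge1/3\}$.
2. While some live cluster has $\omega_i\ge1/6$, buy one such cluster.
3. If at most three clusters are live, buy them and stop.
4. Take the first four live clusters. Find a nonzero change of their weights that preserves $f_1$, $f_2$, and $\sum_i\omega_i\ell_i$. Choose its sign so that $f_0$ does not decrease. Move in this direction until one of the four weights reaches $0$ or $1/6$, and return to Step 2.

**Lemma 2.** *In polynomial time, the sweep produces an array $\xi\ge0$ and a tree $T$ containing $r$ with the following properties.*

(a) *We have $z\le1$, and $T$ contains the support of $z$.*

(b) *$c(T)\le c(T_0)+12\sum_iw_i\ell_i+3\max_i\ell_i$.*

(c) *$f_0(\xi)\ge f_0(\xi^0)$, $f_1(\xi)=f_1(\xi^0)$, and $f_2(\xi)=f_2(\xi^0)$.*

(d) *For each $j$ there is an array $\xi^j$ with $f_1(\xi^j)=f_1(\xi^0)$ that equals $\xi^0$ in all rows $i>j$. It equals $\xi$ in all but at most three rows $i\le j$, and in those rows the entries differ by at most $1/6$.*

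*Proof.* Step 4 imposes three homogeneous equations on four unknowns, so a direction exists. This also gives (c). A cluster that stops being live never becomes live again. After each move a cluster is bought or reaches weight zero, so the number of moves is at most the number of clusters. Each move is an affine map of $\omega$ whose coefficients come from the input and have polynomial size. Hence all numbers retain polynomial size.

A vertex frozen in Step 1 keeps $z_v=z^0_v\le1$. Consider any other vertex $v$, up to the moment it freezes. Every cluster that contains $v$ and is not live has weight zero. A live cluster whose weight has been changed is still among the first four live clusters, and its weight is at most $1/6$. Therefore $z_v\le4/6+z^0_v\le1$. After $v$ freezes, $z_v$ stays fixed. If $v$ never freezes, then $z_v=0$ at the end.

It remains to connect $\Phi$ to $T_0$. A cluster bought in Step 2 keeps weight at least $1/6$, and $\sum_i\omega_i\ell_i$ is invariant. These clusters thus have total length at most $6\sum_iw_i\ell_i$. Step 3 adds at most $3\max_i\ell_i$. For the vertices frozen in Step 1, contract $T_0$ into $r$ and let $x'=6\sum_iw_i\chi^{F_i}$. Any cut separating such a vertex $v$ from $r$ has value at least $6z^0_v\ge2$. Lemma 1 then gives a tree containing all these vertices at cost at most $6\sum_iw_i\ell_i$. Let $T$ be a spanning tree of the union of this tree, $T_0$, and the graphs of the bought clusters. This proves (a) and (b).

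For (d), let $\xi^j$ be the array just before the first move that involves a cluster of index greater than $j$. If there is no such move, take $\xi^j=\xi$. Just before that move, at most three clusters of index at most $j$ are live. Among the first $j$ rows, only theirs can change later, and the changing entries stay in $[0,1/6]$. □

## 4. Main Result

The algorithm uses the sweep twice.

**Algorithm 2** (Overview)

1. Solve $\mathrm{LP}(L)$ and write $y$ as a combination of small clusters, called bundles. See Section 5.
2. Sweep once to reweight the bundles so that all of them touch one cheap tree. See Section 6.
3. Order the bundles along this tree and sweep again, so that every vertex still in use lies on a cheap tree. See Section 6.
4. Round to a balanced set and route it. See Section 7.

Sections 5 and 6 prove the following statement.

**Theorem 1.** *In polynomial time one can find a tree $T$ containing $r$ and a balanced vector $z\in[0,1]^{A\cup B}$ supported on $T$ such that*
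$$p\cdot z\ge p\cdot y,\qquad c(T)\le166L,\qquad \|z\|\le158QL.$$

Section 7 converts such a solution into a route.

**Theorem 2.** *Suppose all vertices are within $L/2$ of $r$. Given a tree $T$ containing $r$ and a balanced $z\in[0,1]^{A\cup B}$ supported on $T$, one can find in polynomial time a closed route of prize at least $p\cdot z$ and length at most $10c(T)+2\|z\|/Q+8L$.*

Since $1660+316+8<2000$, these theorems give the main result. We write $\alpha=2000$.

**Theorem 3.** *There is a deterministic polynomial-time algorithm that, given $L\ge0$, finds a closed route of length at most $\alpha L$ whose prize is at least the value of $\mathrm{LP}(L)$. In particular, its prize is at least that of every closed route of length at most $L$.*

Run the algorithm for $L=0$ and for $L=2^ic_{\min}$, where $c_{\min}$ is the least positive distance, until $L$ exceeds $|V|$ times the largest distance. For every closed route, one of the outputs has at least its prize and at most $2\alpha$ times its length.

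**Corollary 1.** *For closed routes, there are $2\alpha$-approximation algorithms for minimizing length subject to a prize quota, and for minimizing length plus the sum of nonnegative, tabulated, convex station costs.*

Mandatory vertices can be expressed by giving them prize one and all others prize zero. Thus the corollary also covers target intervals and selective pickups, when quantities are given in unary and stations may be revisited.

Section 8 proves the result for hard budgets.

**Theorem 4.** *There is a constant $\beta<5\cdot10^6$ with the following property. Given $s$, $t$, and $D\ge c(s,t)$, a deterministic polynomial-time algorithm finds a route of length at most $D$ whose prize is at least $1/\beta$ times the maximum prize of such a route.*

## 5. Forming Bundles

The tours in (1) ignore the matching $m$, and any one of them may be far from balanced. We first build clusters that can be rescaled individually without creating a large transport cost.

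**Lemma 3.** *In polynomial time one can find clusters $(K,w_K,F_K)$, called **bundles**, such that*
$$y=\sum_Kw_K\mathbf 1_K,\qquad \sum_Kw_K\ell_K\le8L,$$
*and every bundle satisfies $|K|\le2Q$, $\ell_K\le7L/2$, and $\|\mathbf 1_K\|\le Q\ell_K$.*

*Proof.* List the pickups of $C_k$ in tour order. Cut the list greedily into maximal consecutive *pieces*, each with at most $Q$ vertices and path length at most $L$. Do the same for the deliveries. Give each piece $X$ of $C_k$ the weight $q_X=q_k$. By (1), the weighted sum of the path lengths is at most $4L$.

Call a piece *short* if it has fewer than $Q$ vertices. Unless a short piece is last in its list, its path together with the edge to the next piece is longer than $L$. Each list therefore has at most $1+c(C_k)/L$ short pieces. By (1), the short pieces have total weight at most $6$.

For a pickup piece $X$ and a delivery piece $X'$, define
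$$
m_{XX'}=\sum_{i\in X,\ j\in X'}m_{ij}\,\frac{q_X}{y_i}\,\frac{q_{X'}}{y_j}.
$$
Then $\sum_{X'}m_{XX'}=|X|q_X$, and the symmetric identity holds for $X'$. Create a bundle $X\cup X'$ of weight $m_{XX'}/Q$ whenever this is positive. For each short piece $X$ of either kind, also create a bundle $X$ of weight $q_X(1-|X|/Q)$. The bundles built from a given piece $X$ have total weight $q_X$. Hence $y=\sum_Kw_K\mathbf 1_K$.

The graph $F_K$ contains the paths of its pieces. If there are two pieces, it contains a cheapest edge between them. If a piece is short, it also contains one edge to $r$. Thus $\ell_K\le7L/2$. In the sum $\sum_Kw_K\ell_K$, the paths contribute at most $4L$. The edges between pieces contribute at most $\sum_{i,j}c_{ij}m_{ij}/Q\le L$, and the edges to $r$ contribute at most $6\cdot L/2$. The total is at most $8L$.

Finally, pair the pickups and deliveries of $K$ as far as possible. Vertices remain only if $K$ has a short piece. In that case $r\in F_K$, and we pair them with $r$. This uses at most $Q$ unit shipments, each of length at most $\ell_K$. □

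## 6. Selecting the Vertices

The **owner** $o(K)$ of a bundle is a vertex of $K$ with the largest $y$-value. For $\lambda\in[0,1]^{A\cup B}$, define
$$
w_K(\lambda)=w_K\frac{\lambda_{o(K)}}{y_{o(K)}},\qquad Y(\lambda)=\sum_Kw_K(\lambda)\mathbf 1_K.
$$
These expressions are linear in $\lambda$, and $Y(y)=y$. A bundle may be scaled up by a very large factor. Nevertheless, the choice of owners prevents any vertex from being overused. For each $v$ with $y_v>0$,
$$
Y(\lambda)_v\le\sum_{K\ni v}\frac{w_K}{y_v}=1. \tag{2}
$$

*Proof of Theorem 1.* **First sweep.** Cut each $U_k$, in tour order, greedily into maximal runs of path length at most $L$. Join each run to $r$ and give it weight $q_k$. This produces at most $1+c(C_k)/L$ clusters from $C_k$, each of length at most $3L/2$. Their total weight over all $k$ is at most $3$, and their weighted indicator vectors sum to $y$.

Apply Lemma 2 to these clusters in any order, with $T_0=\{r\}$. Writing $\lambda$ for the column sums of the array, take
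$$
f_0=p\cdot Y(\lambda),\qquad f_1=\sigma\cdot Y(\lambda),\qquad f_2=\sum_Kw_K(\lambda)\ell_K.
$$
We obtain a vector $\lambda\in[0,1]^{A\cup B}$ supported on a tree $T_1$ with
$$c(T_1)\le12\cdot\tfrac92L+3\cdot\tfrac32L\le59L.$$
Put $w'_K=w_K(\lambda)$ and $y'=Y(\lambda)$, and discard bundles of weight zero. By (2) and Lemma 2(c),
$$
y'\le1,\qquad p\cdot y'\ge p\cdot y,\qquad\sigma\cdot y'=0,\qquad\sum_Kw'_K\ell_K\le8L. \tag{3}
$$
Every remaining bundle has its owner on $T_1$. Lemma 3 also gives $\|y'\|\le\sum_Kw'_K\|\mathbf 1_K\|\le8QL$.

**Second sweep.** Double and shortcut $T_1$ to get a tour $C$ of length at most $118L$. Number the bundles $K_1,K_2,\dots$ in the order in which their owners $o_1,o_2,\dots$ appear on $C$. Apply Lemma 2 to them with weights $w'_i$, with $T_0=T_1$, and with
$$
f_0=p\cdot z,\qquad f_1=\sigma\cdot z,\qquad f_2=\sum_i\ell_i\sum_{v\in K_i}\xi_{iv}.
$$
The resulting $z$ lies in $[0,1]^{A\cup B}$, is balanced, and satisfies $p\cdot z\ge p\cdot y$. It is supported on a tree $T$ with
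$$c(T)\le59L+12\cdot8L+3\cdot\tfrac72L\le166L.$$

To bound $\|z-y'\|$, first move the signed amount $\sigma_v(\xi_{iv}-w'_i)$ from each $v\in K_i$ to $o_i$. By (3) and $|K_i|\le2Q$, this costs at most
$$
\sum_i\ell_i\sum_{v\in K_i}(\xi_{iv}+w'_i)=2f_2(\xi^0)\le32QL.
$$
Bundle $i$ now leaves the amount $b_i=\sum_{v\in K_i}\sigma_v(\xi_{iv}-w'_i)$ at $o_i$. These amounts sum to zero.

Fix $j$ and take $\xi^j$ from Lemma 2(d). It has the same value of $f_1$ as $\xi^0$ and agrees with $\xi^0$ after row $j$. Therefore
$$
\Bigl|\sum_{i\le j}b_i\Bigr|=\Bigl|\sum_{i\le j}\sum_{v\in K_i}\sigma_v(\xi_{iv}-\xi^j_{iv})\Bigr|\le3\cdot2Q\cdot\frac16=Q.
$$
For each $j$, send the signed amount $\sum_{i\le j}b_i$ from $o_j$ to $o_{j+1}$. This cancels all remaining amounts at cost at most $Qc(C)\le118QL$. Hence $\|z\|\le(8+32+118)QL=158QL$. □

## 7. Constructing a Route

We first route a given balanced set.

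**Lemma 4.** *Let $S$ be a balanced set of diameter at most $\rho$. Given a tour on $S\cup\{r\}$ of length $\Gamma$, one can find in polynomial time a closed route that serves exactly $S$ and has length at most $5\Gamma+2\|\mathbf 1_S\|/Q+6\rho$.*

*Proof.* Assume $S\neq\emptyset$. Divide the pickups, in tour order, into groups of $Q$, with a last group of size $q\le Q$. Do the same for the deliveries. A cheapest perfect matching of $S\cap A$ to $S\cap B$ costs $\|\mathbf 1_S\|$ and defines a bipartite multigraph on the groups.

Add $Q-q$ edges between the two last groups, each of cost at most $\rho$. The multigraph is now $Q$-regular, so it splits into $Q$ perfect matchings. The cheapest costs at most $\|\mathbf 1_S\|/Q+\rho$. If it does not match the two last groups to each other, exchange their partners at an extra cost of at most $2\rho$. Each pickup group is now linked by an edge to a delivery group of the same size.

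Follow the tour, serving only pickups. After each pickup group, go back to its link, cross it, serve the linked delivery group, and return the same way. This detour costs at most twice the link plus twice the stretches of the tour spanned by the two groups. The pickup stretches are disjoint, and so are the delivery stretches. Summing gives the stated length. The truck begins each pickup group empty, so its load stays in $[0,Q]$. □

*Proof of Theorem 2.* Consider the bipartite matching polytope on $(A\cap V(T))\times(B\cap V(T))$, and give edge $ij$ the prize $p_i+p_j$. Add the constraint that the prize is at least $p\cdot z$. Find a minimum-cost extreme point of the resulting polytope, and let $z'$ be its degree vector. Then $\|z'\|\le\|z\|$.

Because only one constraint was added, this point is a vertex of the matching polytope or lies on one of its edges. Adjacent matchings differ in a single alternating path or cycle [20], so their vertex sets differ in at most two vertices. Thus $z'$ has at most two fractional coordinates, and some rounding of them gives a balanced set $S$ with $p(S)\ge p\cdot z'\ge p\cdot z$. We find $S$ by trying all four roundings.

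Both rounded vertices are within $L/2$ of $r$, so $\|\mathbf 1_S\|\le\|z\|+L$. Apply Lemma 4 with $\Gamma\le2c(T)$ and $\rho=L$. □

## 8. Meeting the Budget

We now allow the truck to start and finish loaded. For $g,h\in\{0,\dots,Q\}$, a **$(g,h)$-route** on $U\subseteq A\cup B$ from $a$ to $b$ serves distinct vertices of $U$. Its load starts at $g$, stays in $[0,Q]$, and ends at $h$. The endpoints $a$ and $b$ are only locations and are not themselves served. The **excess** of the route is its length minus $c(a,b)$.

**Lemma 5.** *Let $\alpha_1=6\alpha+1$. Given $U,a,b,g,h$, and $\ell$, suppose some $(g,h)$-route on $U$ from $a$ to $b$ has length at most $\ell$ and prize $P$. In polynomial time one can find such a route of length at most $\alpha_1\ell$ and prize at least $P$.*

*Proof.* Place $g$ artificial pickups at $a$ and $h$ artificial deliveries at $b$, each with a prize $M>2\sum_{v\in U}|p_v|$. There is a closed route rooted at $a$ of length at most $2\ell$ and prize $P+(g+h)M$. Theorem 3 returns a closed route $R$ of length at most $2\alpha\ell$ with at least that prize. By the choice of $M$, it serves every artificial vertex, and its real vertices have prize at least $P$.

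Let $k$ be the smaller of the number of wholly artificial pairs and the number of wholly real pairs of $R$. Mark $k$ wholly real pairs. Start with load $g$ and traverse $R$ three times.

1. Serve the real deliveries with artificial partners, and the deliveries of marked pairs.
2. Serve the unmarked wholly real pairs.
3. Serve the real pickups with artificial partners, and the pickups of marked pairs.

In the first traversal the load falls to the number of wholly artificial pairs minus $k$. This is nonnegative, and it is zero whenever the second traversal has anything to serve. In the third traversal the load rises to $h$. Finish by moving to $b$, at cost $c(a,b)\le\ell$. □

If the hypothesis of Lemma 5 does not hold, we discard the output unless it is a valid route within the stated bound. The same convention applies to the next lemma.

**Lemma 6.** *Let $\gamma=8\alpha_1$. Given $U,a,b,g,h$, and $E$, suppose some $(g,h)$-route on $U$ from $a$ to $b$ has excess at most $E$ and prize $P$. In polynomial time one can find such a route of excess at most $\gamma E$ and prize at least $P$.*

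*Proof.* Let $d(v)=c(a,v)$. Define the reduced cost $\bar c(u,v)=c(u,v)+d(u)-d(v)$, which lies in $[0,2c(u,v)]$. The excess of a route from $a$ to $b$ equals its total reduced cost. A step that lowers $d$ has reduced cost at least twice the drop. Hence the drops along the given route total at most $E/2$.

Call a step a *break* if every point before it has a smaller $d$-value than every point after it. Removing the breaks leaves segments that occupy disjoint, increasing intervals of $d$-values. The length of a segment from $u$ to $v$ is its reduced cost plus $d(v)-d(u)$.

Consider a level in $(d(u),d(v))$ that is not the $d$-value of any point. Some step of the segment crosses this level upward. That step is not a break, so the route also crosses the level downward somewhere. The intervals of different segments are disjoint, so the quantities $d(v)-d(u)$ sum to at most $E/2$. Consequently,
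$$
\text{(length of all segments)}+\text{(reduced cost of all breaks)}\le\tfrac32E. \tag{4}
$$

Let $n=|U|+2$ and $\varepsilon=E/n$. Call Lemma 5 for every interval $I$ bounded by $d$-values, all endpoint locations in $U\cup\{a,b\}$, all initial and final loads, and all $\ell\in\{0,\varepsilon,\dots,4n\varepsilon\}$. Each call uses the vertices of $U$ whose $d$-values lie in $I$. Assign its output the *charge* $\ell$.

A *chain* is a sequence of outputs with disjoint increasing intervals and matching consecutive loads. It starts at $a$ with load $g$ and ends at $b$ with load $h$. Consecutive outputs are joined by an edge, whose charge is its reduced cost rounded up to a multiple of $\varepsilon$. If $E=0$, only edges of reduced cost zero are allowed. Since the intervals are disjoint, a chain is a $(g,h)$-route.

Dynamic programming finds a maximum-prize chain of charge at most $4E$. Its state consists of the last interval, the location, the load, and the charge used. The segments of the given route yield a chain of prize at least $P$. By (4), that chain has charge at most $3E/2+2n\varepsilon\le4E$. Finally, the reduced cost of a chain is at most $2\alpha_1$ times its charge, and hence at most $\gamma E$. □

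*Proof of Theorem 4.* Let an optimal route have prize $P$. If $P=0$, the empty route suffices. Otherwise we may assume that each of its pairs $ij$ has positive value $p_i+p_j$. Put $k=12\gamma$. The algorithm tries every route with a single pair, so we may also assume that every pair has value less than $P/k$.

Give each served vertex a weight equal to the value of its pair. The total weight is $2P$. Cut the served vertices into consecutive blocks, closing a block as soon as its weight reaches $2P/k$. There are at most $k$ blocks, each of weight at most $3P/k$.

Let $e_i$ be the excess of block $i$ between its first and last vertices, and let $E=\sum_ie_i$. Replacing every block by the edge between its ends gives an $s$–$t$ walk of length at most $D-E$. Call block $i$ *bad* if $e_i>E/(2\gamma)$. There are at most $2\gamma$ bad blocks, so the pairs that touch them have total value at most $6\gamma P/k=P/2$.

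Classify each pair by the block $i$ of its pickup and the block $j\ge i$ of its delivery. Both indices are nondecreasing from one pair to the next, so there are at most $2k-1$ classes. Hence some class $(i,j)$ avoids the bad blocks and has value at least $P/(4k)$. Let $a,b$ be the ends of block $i$, and let $a',b'$ be the ends of block $j$.

Suppose $i=j$. The class forms a $(0,0)$-route from $a$ to $b$ of excess at most $e_i$. Let $\Delta$ be $D$ minus the length of the walk $s,a,b,t$. Then $\Delta\ge E$. Lemma 6, with excess bound $\Delta/(2\gamma)$, recovers the value of the class with excess at most $\Delta/2$. Adding the edges $sa$ and $bt$ keeps the route within budget.

Suppose $i<j$, and let $q$ be the number of pairs in the class. They are all in transit at once, so $q\le Q$. Their pickups form a $(0,q)$-route on $A$ from $a$ to $b$. Their deliveries form a $(q,0)$-route on $B$ from $a'$ to $b'$. Let $\Delta\ge E$ be $D$ minus the length of $s,a,b,a',b',t$. Apply Lemma 6 to both parts with excess bound $\Delta/(2\gamma)$. The outputs serve disjoint sets, have matching loads, and have total excess at most $\Delta$. Joining them gives a route within budget that recovers the value of the class.

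The algorithm tries both cases for all choices of $a,b,a',b',q$ with $\Delta\ge0$, and returns the best feasible route. Thus $\beta=4k=384(6\alpha+1)<5\cdot10^6$. □

## 9. Extensions

**Trees.** A *network* consists of a connected multigraph containing $r$ and a balanced subset $S$ of its vertices. It must support a flow that sends one unit from each pickup in $S$ and one unit to each delivery in $S$, with at most $Q$ units on each edge copy. Its cost is the total cost of its edge copies, and its prize is $p(S)$. When $Q=|A|$, a tree suffices.

**Theorem 5.** *Given $L$, one can find in polynomial time a closed route of length at most $2\alpha L$ whose prize is at least that of every network of cost at most $L$.*

*Proof.* Given such a network, let $x$ be twice its edge vector and obtain $m$ from a path decomposition of its flow. This is a feasible solution of $\mathrm{LP}(2L)$ with $y=\mathbf 1_S$. Apply Theorem 3. □

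A closed route is itself a network, so the quota version of network design also has a constant-factor approximation. Moreover, the closed walk of a truck that may store bikes temporarily at stations defines a network. Theorem 5 therefore matches the prize of such schedules without using temporary storage.

**Fleets.** A fleet solution assigns a route to each truck, and no vertex may be served twice.

**Theorem 6.** (a) *For $k$ trucks with a common root and capacity, one can find in polynomial time closed routes of length at most $(4\alpha+4)D$ each, whose total prize is at least that of any fleet solution with closed routes of length at most $D$ each.*

(b) *For trucks with individual endpoints, capacities, and hard budgets, there is a $(\beta+2)$-approximation algorithm for the total prize.*

*Proof.* (a) Delete vertices farther than $D/2$ from the root. The concatenation of the optimal routes has length at most $kD$, so Theorem 3 gives one route of length at most $\alpha kD$ with at least their prize. Cut it into at most $k$ blocks of length at most $\alpha D$. As before, its pairs fall into at most $2k-1$ classes. Each class uses at most two blocks and can be served by a closed route of length at most $2\alpha D+2D$. Give each truck at most two classes.

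(b) We use the local-ratio method [5]. Start with prices $\pi=0$ and consider the trucks in turn. For each truck, apply Theorem 4 with prizes $p-\pi$. Retain the pairs $ij$ whose gain $p_i+p_j-\pi_i-\pi_j$ is positive, and raise both $\pi_i$ and $\pi_j$ by that gain. Let $G$ be the sum of all retained gains, so the final prices sum to $2G$.

Prices only rise. Hence the prize of a truck's route in the optimal fleet solution, minus the final prices of its vertices, is at most $\beta$ times the gain retained for that truck. The optimal routes serve disjoint sets, so their total prize is at most $(\beta+2)G$.

Now scan the retained pairs from the last truck to the first, keeping a pair if neither of its vertices is already used. The value of a kept pair is at least its own gain plus the gains of all earlier pairs that share a vertex with it. Every rejected pair is counted in this way, so the kept pairs have prize at least $G$. Deleting pairs preserves each truck's capacity and budget constraints. □

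## 10. Conclusion and Future Work

For a single commodity in a symmetric metric, with units listed individually, adding truck loads and signed prizes to prize-collecting routing still permits constant-factor approximations for the quota, penalty, and budget objectives. All three rest on Theorem 3, which recovers the full value of a natural linear program.

Our constants are far too large to be useful in practice, and reducing them is the first open problem. A second is to handle inventories given in binary, or several commodities that compete for the same docks. Finally, our results do not settle the question of Paul et al. [16] of whether the budgeted problem without loads has a $3/2$-approximation.
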